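\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Perfect Calibration: Nothing Beats Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the highest probability with which a forecaster can guarantee a calibration error of exactly zero after $T$ periods is $1/(T+1)$ when the weather does not react to the forecasts, and that the only way to attain it is to guess the number of rainy days in advance. When the weather may react to past forecasts the probability is $2^{-T}$, and that of an error of at most $1/N$ is $e^{-\Theta(N)}$ for all horizons from $N$ up to order $N^{2}$.
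\end{abstract}

A weather forecaster is audited after $T$ days. For each probability of rain that he has announced, the auditor collects the days on which it was announced and computes the fraction of them on which it rained. The average distance between the announcements and these fractions is the \emph{calibration score} $K_T$. Call the forecaster \emph{perfectly calibrated} if $K_T=0$.

Foster and Vohra (1998) showed that a forecaster who randomizes can make the score small without knowing anything about the weather. Hart (2022) obtains this from the minimax theorem, applied to a game between the forecaster and a ``rainmaker,'' and gets an expected score of at most $1/N$ in $N^{3}$ periods. Following Qiao and Valiant (2021) and Dagan et al.\ (2025), the optimal expected score has been characterized by Noarov (2026) and Zou (2026). It is $T^{\gamma-1+o(1)}$, where $0.58<\gamma<0.61$ by Noarov's bounds, and $\gamma$ is the same whether the rainmaker observes the past forecasts (is \emph{adaptive}) or not (is \emph{oblivious}). These results describe the typical size of the score. We ask a question about the same game that seems not to have been considered: \emph{what probability of being perfectly calibrated can the forecaster guarantee?}

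Against an oblivious rainmaker there is a crude way to get $1/(T+1)$: guess the number $k$ of rainy days uniformly at random, and announce $k/T$ every day. One would expect to do much better. The forecaster sees the weather and can learn from it. He can drop a forecast at a moment when it happens to match its frequency, and go on with a better one. He can also keep several forecasts in use and return to each one when its error is likely to shrink. Nevertheless, we show that the crude procedure is exactly optimal, for every $T$, and that it is essentially the only optimal procedure. To hold the forecaster to $1/(T+1)$, the rainmaker need only draw $p$ uniformly from $[0,1]$ and then toss a coin with bias $p$.

The argument runs as follows. Say that the first forecast is $30\%$. If the forecaster is to end up perfectly calibrated, the frequency of rain on the $30\%$ days must at some point equal $30\%$ for the first time. The rainmaker's coin is indifferent to the order of the days, so we may move the $30\%$ days up to that point to the front, and what remains is a shorter game of the same kind. By induction, the best thing to do there is to guess the most likely total number of rainy days. Now the most likely total, given a sample with $30\%$ rain, is $\lfloor 0.3(T+1)\rfloor$ \emph{whatever the size of the sample}. So the forecaster might as well have guessed this total on the first day. The outcome is an inequality that has the form of the LYM inequality for antichains (see Lubell 1966), although the sets to which it applies need not be antichains.

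The smallness of $1/(T+1)$ is not caused by the demand for exact equality: the probability remains of order $1/T$ if one tolerates a score of $O(1/T)$. It does matter greatly, in contrast to the case of the expected score, whether the rainmaker sees the forecasts. Against the adaptive rainmaker of Hart's game the probability of perfect calibration is $2^{-T}$, and we show that the probability of a score of at most $1/N$ is $e^{-\Theta(N)}$ throughout the range $N\le T\le N^{2}/324$.

\bigskip

We turn to the precise statements. In period $t=1,\dots,T$ the rainmaker chooses the weather $a_t\in\{0,1\}$, where $1$ stands for rain, and the forecaster simultaneously chooses a forecast $c_t\in[0,1]$; no grid is imposed. The \emph{gap} of $d\in[0,1]$ at time $t$, and the calibration score, are
\[
G_t(d):=\sum_{s=1}^{t}\mathbf{1}_{c_s=d}\,(a_s-d)
\qquad\text{and}\qquad
K_T:=\frac1T\sum_{d}|G_T(d)|,
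\]
the last sum being over the forecasts that were used. Grouping the periods by their forecasts gives, for every bounded function $f$ on $[0,1]$,
\begin{equation}
\Big|\sum_{t=1}^{T}f(c_t)(a_t-c_t)\Big|\le TK_T\,\sup|f|.
\label{eq:test}
\end{equation}

The forecaster always observes the past weather. A \emph{pure strategy} $\sigma$ thus assigns a forecast to each weather history, and a \emph{procedure} is a probability distribution over pure strategies. A pure strategy is a \emph{$k$-guess} if it announces $k/T$ for as long as a total of exactly $k$ rainy days remains possible.

To treat both kinds of rainmaker at once, divide the $T$ periods into consecutive \emph{seasons} of lengths $L_1,\dots,L_r$, and let the rainmaker learn the forecasts of each season when it ends. An oblivious rainmaker corresponds to one season, and an adaptive rainmaker to $T$ seasons.

\begin{theorem}[Perfect Calibration]
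\label{th:perfect}
The zero-sum game in which the forecaster maximizes $\PP[K_T=0]$ has the value
\[
\prod_{j=1}^{r}\frac{1}{L_j+1}.
\]
In particular, the value is $1/(T+1)$ when the rainmaker is oblivious and $2^{-T}$ when she is adaptive. In the oblivious case a procedure is optimal if and only if, for each $k=0,\dots,T$, it plays a $k$-guess with probability $1/(T+1)$.
\end{theorem}

The theorem rests on the following proposition. Write $|a|$ for the number of $1$'s in a binary word $a$, and $A(\sigma)$ for the set of sequences $a\in\{0,1\}^{T}$ on which $\sigma$ is perfectly calibrated.

\begin{proposition}
\label{p:lym}
Every pure strategy $\sigma$ of the forecaster satisfies
\begin{equation}
\sum_{a\in A(\sigma)}\binom{T}{|a|}^{-1}\le 1,
\label{eq:lym}
\end{equation}
with equality if and only if $\sigma$ is a $k$-guess for some $k$.
\end{proposition}

\begin{proof}
We use induction on $T$. When $T=0$ we regard the empty sequence as perfectly calibrated, and the sum equals $1$. Let $T\ge1$, and let $d$ be the first forecast of $\sigma$. A binary word $u$ of length $n\equiv n(u)\in\{1,\dots,T\}$ is an \emph{excursion} if its frequency of $1$'s is $d$ (i.e., $|u|=nd$) and no shorter nonempty prefix of $u$ has frequency $d$. A sequence begins with at most one excursion.

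\emph{Removing an excursion.} For each excursion $u$, define a pure strategy $\sigma_u$ for $T-n$ periods by simulating $\sigma$. Whenever $\sigma$ calls for the forecast $d$ and $u$ is not yet exhausted, feed $\sigma$ the next letter of $u$ as the weather; no real period elapses. Otherwise, announce the forecast of $\sigma$ and feed it the real weather. Before any real period at most $n+(T-n-1)$ letters have been fed, so $\sigma_u$ is well defined.

Let $a\in A(\sigma)$. The weather in the periods with forecast $d$ is a nonempty word with frequency $d$, and so it begins with a unique excursion $u$. Delete the corresponding $n$ periods from $a$, and call the remaining word $b$. When $\sigma_u$ is run on $b$, the simulation reproduces the play of $\sigma$ on $a$, any leftover letters of $u$ being the last letters of $a$. Therefore the pair $(u,b)$ determines $a$, and the forecasts of $\sigma_u$ on $b$ are those of $\sigma$ in the periods that were not deleted. The deleted periods contribute $|u|-nd=0$ to the gap of $d$ and nothing to the other gaps. Hence $b\in A(\sigma_u)$ and $|a|=nd+|b|$.

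\emph{The most likely total.} The probability that a uniformly chosen sequence of length $T$ with $k$ $1$'s begins with the excursion $u$ is\footnote{We write $(k)_i:=k(k-1)\cdots(k-i+1)$, with $(k)_0:=1$.}
\[
H_k(u):=\binom{T-n}{k-nd}\bigg/\binom{T}{k}
=\frac{(k)_{nd}\,(T-k)_{n(1-d)}}{(T)_n}.
\]
It is positive exactly when $nd\le k\le T-n(1-d)$. Put
\[
k^{*}:=\min\{\lfloor d(T+1)\rfloor,\,T\}.
\]
This number lies in that range. Indeed, $k^{*}\ge nd$ because $nd$ is an integer; and $T-k^{*}\ge n(1-d)$ is clear for $d=1$, while for $d<1$ it follows from $T+1-k^{*}\ge(1-d)(T+1)>n(1-d)$. When $k-1$ and $k$ are both in the range,
\[
\frac{H_k(u)}{H_{k-1}(u)}=\frac{1-n(1-d)/(T+1-k)}{1-nd/k},
\]
which is greater than, equal to, or less than $1$ according as $k$ is less than, equal to, or greater than $d(T+1)$. Thus the same $k^{*}$ serves for all excursions:
\begin{equation}
H_k(u)\le H_{k^{*}}(u)\quad\text{for all }k\text{ and all }u.
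\label{eq:mle}
\end{equation}
Moreover, if $dT$ is an integer then $k^{*}=dT$, no $k\in\{1,\dots,T\}$ equals $d(T+1)$, and so (\ref{eq:mle}) is strict for $k\neq k^{*}$.

\emph{The inequality.} We now get
\begin{align}
\sum_{a\in A(\sigma)}\binom{T}{|a|}^{-1}
&\le\sum_{u}\sum_{b\in A(\sigma_u)}H_{nd+|b|}(u)\binom{T-n}{|b|}^{-1}\nonumber\\
&\le\sum_{u}H_{k^{*}}(u)\sum_{b\in A(\sigma_u)}\binom{T-n}{|b|}^{-1}
\le\sum_{u}H_{k^{*}}(u)\le1.
\label{eq:chain}
\end{align}
The first inequality holds because $a\mapsto(u,b)$ is one-to-one, the second by (\ref{eq:mle}), the third by the induction hypothesis, and the last because the $H_{k^{*}}(u)$ are probabilities of disjoint events.

\emph{Equality.} A $k$-guess is perfectly calibrated on all $\binom Tk$ sequences with $|a|=k$, and so it attains equality. Conversely, assume equality throughout (\ref{eq:chain}). Then every sequence with $k^{*}$ $1$'s begins with an excursion. This forces $k^{*}=dT$: if $k^{*}>dT$ then all nonempty prefixes of the sequence that has its $1$'s first have frequency above $d$, and if $k^{*}<dT$ we put the $0$'s first instead. The second inequality in (\ref{eq:chain}) now shows that $|b|=d(T-n)$ for all $b\in A(\sigma_u)$. The third shows, by induction, that $\sigma_u$ is a guess whenever $n<T$; it must be a $d(T-n)$-guess, and so it announces only $d$ along each $b\in A(\sigma_u)$. Hence every $a\in A(\sigma)$ has $|a|=k^{*}$, and $\sigma$ announces only $d=k^{*}/T$ along it. Since the sum in (\ref{eq:lym}) equals $1$, the set $A(\sigma)$ contains all sequences with $|a|=k^{*}$, and so $\sigma$ is a $k^{*}$-guess.
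\end{proof}

\begin{proof}[Proof of Theorem \ref{th:perfect}]
Let the forecaster draw $k_j$ uniformly from $\{0,\dots,L_j\}$, independently for each season $j$, and announce $k_j/L_j$ throughout that season. Given the earlier seasons, the weather in season $j$ is independent of $k_j$. All the guesses are therefore right with probability $\prod_j(L_j+1)^{-1}$, and then $K_T=0$.

Let the rainmaker act as follows at the start of season $j$. If all gaps are zero, she chooses the number of rainy days of the season uniformly and orders them at random; the word $a$ thus has probability $(L_j+1)^{-1}\binom{L_j}{|a|}^{-1}$.\footnote{This is the same as tossing a coin whose bias is uniform on $[0,1]$.} If some gap is not zero, she picks one such gap and makes it permanent, by choosing rain in all the remaining periods if it is positive and no rain if it is negative.\footnote{Freezing an error in this way is the ``early stopping'' device of Qiao and Valiant (2021).} Thus $K_T=0$ requires that all gaps be zero at the end of every season. Fix a pure strategy of the forecaster and a history at which season $j$ starts with zero gaps. By (\ref{eq:lym}), applied to the next $L_j$ periods, the season ends with zero gaps with probability at most $1/(L_j+1)$. Multiplying these bounds yields the value.

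Finally, let there be one season. An optimal procedure gets $1/(T+1)$ against the above rainmaker, and so by Proposition \ref{p:lym} it almost surely plays a guess. By (\ref{eq:lym}), a $k$-guess succeeds \emph{only} when $|a|=k$, and so each $k$ must be guessed with probability at least $1/(T+1)$. The converse is clear.
\end{proof}

\bigskip

We next allow a small positive score. Let $\pi_T^{\mathrm{ad}}(\varepsilon)$ and $\pi_T^{\mathrm{ob}}(\varepsilon)$ be the supremum of the probabilities of $K_T\le\varepsilon$ that a procedure can guarantee against all adaptive rainmakers, and against all oblivious rainmakers, respectively. We start with the adaptive case, where the horizon turns out to make little difference over a wide range.

\begin{theorem}[Adaptive Rainmaker]
\label{th:ad}
Let $1/T\le\varepsilon\le1/(18\sqrt T)$. Then
\[
\exp\Big(-\frac{300}{\varepsilon}\Big)\le\pi_T^{\mathrm{ad}}(\varepsilon)\le\exp\Big(-\frac{1}{128\,\varepsilon}\Big).
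\]
The lower bound holds for all $T$ and all $\varepsilon>0$.
\end{theorem}

We prove one proposition for each player. For the forecaster we follow Hart (2022) and reply to a known strategy of the rainmaker by rounding her probabilities of rain. The grid is now finer near the endpoints,\footnote{Such grids are also used for the logarithmic score; see Luo, Senapati, and Sharan (2025).} namely,
\[
D:=\Big\{\frac{j^{2}}{2N^{2}},\ 1-\frac{j^{2}}{2N^{2}}\ :\ j=0,\dots,N\Big\},
\]
where $N$ is a positive integer; it has $2N+1$ points.

\begin{proposition}
\label{p:reply}
For every mixed strategy of the adaptive rainmaker there is a pure strategy of the forecaster, with forecasts in $D$, such that $\PP[TK_T\le15N^{2}]\ge\exp(-5T/N^{2})$.
\end{proposition}

\begin{proof}
Let $p$ be the conditional probability of rain given the history, and let the forecast $d$ be $p$ rounded to $D$, downward if $p\le1/2$ and upward otherwise. If $p\in\{0,1\}$ then $d=p$. If $0<p\le1/2$ then $0\le\sqrt p-\sqrt d\le1/(\sqrt2N)$, and so $(p-d)^{2}\le2p/N^{2}$. By symmetry, for all $0<p<1$ we have
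\begin{equation}
\frac{d^{2}}{p}+\frac{(1-d)^{2}}{1-p}=1+\frac{(p-d)^{2}}{p(1-p)}\le1+\frac{4}{N^{2}}.
\label{eq:chi}
\end{equation}

Put $B:=5N$ and $\psi(g):=(\max\{1-g^{2}/B^{2},0\})^{2}$, and let $\E_y$ denote expectation over a Bernoulli$(y)$ variable $a$. We claim that for every real $g$
\begin{equation}
\E_d[\psi(g+a-d)]\ge\Big(1-\frac{4}{B^{2}}\Big)\psi(g).
\label{eq:psi}
\end{equation}
The function $\psi$ is continuously differentiable, with $\psi''(g)=(12g^{2}/B^{2}-4)/B^{2}$ for $|g|<B$ and $\psi''(g)=0$ for $|g|>B$. It is thus convex on each of the two half-lines $|g|\ge0.6B$. When $|g|\ge0.8B$ both values of $g+a-d$ lie in the same half-line (because $B\ge5$), and (\ref{eq:psi}) follows from Jensen's inequality. When $|g|<0.8B$ we apply Jensen's inequality to the convex function $\psi(g)+2g^{2}/B^{2}$. Since $a$ has variance at most $1/4$, this gives $\E_d[\psi(g+a-d)]\ge\psi(g)-1/(2B^{2})$, and (\ref{eq:psi}) follows because $\psi(g)\ge0.36^{2}>1/8$.

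The Cauchy--Schwarz inequality, (\ref{eq:chi}), and (\ref{eq:psi}) yield
\[
\E_p[\psi(g+a-d)^{2}]\ge\frac{(\E_d[\psi(g+a-d)])^{2}}{1+4/N^{2}}\ge e^{-5/N^{2}}\psi(g)^{2}
\]
(the first inequality is trivial when $p\in\{0,1\}$). Let $\Psi_t:=\prod_{d\in D}\psi(G_t(d))^{2}$. In each period only the factor of the current forecast changes, and $\Psi_0=1$; hence $\E[\Psi_T]\ge\exp(-5T/N^{2})$. Since $0\le\Psi_T\le1$, the same bound holds for $\PP[\Psi_T>0]$. On this event all gaps are less than $B$ in absolute value, and so $TK_T\le5N(2N+1)\le15N^{2}$.
\end{proof}

For the rainmaker we use the feedback strategy of Ji and Gu (2026), together with their way of combining a square with an affine test. They take the threshold $x$ below to be of order $\sqrt T$, to obtain a lower bound on the smooth calibration error. We need all smaller thresholds, and an exponential estimate.

\begin{proposition}
\label{p:feedback}
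For every $x\ge1$ there is a strategy of the adaptive rainmaker against which every procedure has
\[
\PP[TK_T\le x]\le\exp\Big(\frac{5x}{2}-\frac{T}{64x}\Big).
\]
\end{proposition}

\begin{proof}
Let $S_t:=\sum_{s\le t}(a_s-c_s)$. The probability of rain in period $t$ is
\[
p_t:=\frac12+\frac{S_{t-1}}{4x}\in\Big[\frac14,\frac34\Big]\qquad\text{when }|S_{t-1}|\le x;
\]
it is $1$ when $S_{t-1}>x$, and $0$ when $S_{t-1}<-x$. Fix a pure strategy of the forecaster, and let $F$ be the event $TK_T\le x$. Once $|S_t|$ exceeds $x$ it stays above $x$, whereas on $F$ we have $|S_T|\le x$ by (\ref{eq:test}). On $F$ the displayed formula therefore applies in all periods.

Put $\delta_t:=p_t-c_t$ and $Z_t:=a_t-p_t$. Since $S_t^{2}-S_{t-1}^{2}=2S_{t-1}(a_t-c_t)+(a_t-c_t)^{2}$, on $F$ we get
\[
\sum_{t=1}^{T}\Big(\delta_t(a_t-c_t)+\frac{(a_t-c_t)^{2}}{8x}\Big)
=\frac{S_T^{2}}{8x}+\sum_{t=1}^{T}\Big(\frac12-c_t\Big)(a_t-c_t)\le\frac x8+\frac x2,
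\]
again by (\ref{eq:test}). Now $a_t-c_t=Z_t+\delta_t$ and $|Z_t|\ge1/4$, so that $(a_t-c_t)^{2}\ge Z_t^{2}/2-\delta_t^{2}\ge1/32-\delta_t^{2}$. As $x\ge1$, it follows that on $F$
\[
Y:=\sum_{t=1}^{T}\Big(\delta_tZ_t+\frac{\delta_t^{2}}{2}\Big)\le\frac{5x}{8}-\frac{T}{256x}.
\]
Given the history $h_{t-1}$ before period $t$, the number $\delta_t$ is fixed and $Z_t$ is a centered Bernoulli variable. Hoeffding's lemma gives $\E[e^{-4\delta_tZ_t}\mid h_{t-1}]\le e^{2\delta_t^{2}}$, and hence $\E[e^{-4Y}]\le1$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ad}]
Put $x:=\varepsilon T$. In the stated range we have $x\ge1$ and $x^{2}\le T/324$, so that $5x/2\le T/(128x)$, and Proposition \ref{p:feedback} gives the upper bound. If $x<15$ then the lower bound follows from Theorem \ref{th:perfect}, because $2^{-T}\ge e^{-15T/x}$. If $x\ge15$, take $N:=\lfloor\sqrt{x/15}\rfloor$, so that $x/60\le N^{2}\le x/15$. The game with forecasts in $D$ and payoff $\mathbf{1}_{K_T\le\varepsilon}$ is finite. By Proposition \ref{p:reply} and the minimax theorem, a single procedure guarantees $\exp(-5T/N^{2})\ge\exp(-300/\varepsilon)$.
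\end{proof}

\bigskip

We return to the oblivious rainmaker. She is \emph{exchangeable} if the probability of a sequence $a$ depends only on $|a|$, as is the case for the optimal oblivious strategy in the proof of Theorem \ref{th:perfect}. Below, $C,C_0,C_1$ are absolute constants.

\begin{theorem}[Oblivious Rainmaker]
\label{th:ob}
Let $1/T\le\varepsilon\le1/\sqrt T$. Then
\[
\varepsilon\le\pi_T^{\mathrm{ob}}(\varepsilon)\le C\varepsilon^{2}T.
\]
The upper bound is enforced by an exchangeable rainmaker, and for such rainmakers it is tight: there is a procedure that has $\PP[K_T\le\varepsilon]\ge\varepsilon^{2}T/1200$ against all of them.
\end{theorem}

Thus $\pi_T^{\mathrm{ob}}(x/T)$ is of order $1/T$ for every fixed $x\ge0$. The bound $\varepsilon$ is guaranteed by a constant forecast drawn uniformly from $[0,1]$. The other two claims are the two propositions below, with $x=\varepsilon T$. The first one uses the following special case of Theorem 1.1 of Lee, Peres, and Smart (2016): if $M_t$ is a real martingale with $M_0=0$ whose increments have conditional variance $1$ and absolute value at most $2$, then
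\begin{equation}
\PP[|M_T|\le R]\le C_0R/\sqrt T\quad\text{for all }R\ge1.
\label{eq:lps}
\end{equation}

\begin{proposition}
\label{p:coin}
Let the rainmaker draw $p$ uniformly from $[1/3,2/3]$ and then toss a coin with bias $p$. Then every procedure has $\PP[TK_T\le x]\le Cx^{2}/T$ for all $x\ge1$.
\end{proposition}

\begin{proof}
Fix a pure strategy of the forecaster. Let $F\subseteq\{0,1\}^{T}$ be the event $TK_T\le x$, and let $\PP_p$ be the distribution of $T$ tosses with bias $p$. Put $\rho:=1/(12x)$, and divide $[1/3,2/3]$ into at most $5x$ intervals of length at most $\rho$. It suffices to show that each of these intervals $J=[\alpha,\beta]$ satisfies
\begin{equation}
\int_J\PP_p[F]\,dp\le\frac{C_1x}{T}.
\label{eq:J}
\end{equation}

Let $q(c)$ be the point of $[\alpha-\rho,\beta+\rho]\subseteq[1/4,3/4]$ that is closest to $c$, and put
\[
q_t:=q(c_t),\qquad\bar q:=\frac1T\sum_{t=1}^{T}q_t,\qquad\Delta:=\sum_{t=1}^{T}|c_t-q_t|.
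\]
Let $\QQ$ be the distribution under which the conditional probability of rain in period $t$ is $q_t$. These objects depend on $J$ but not on $p\in J$.

The function $\ell(y):=\ln(y/(1-y))$ has derivative between $4$ and $16/3$ on $[1/4,3/4]$. Take $p\in J$, and put $f(c):=\ell(q(c))-\ell(p)$. Writing $\mathrm{KL}$ for the relative entropy of two Bernoulli distributions, we have for every sequence $a$
\[
\ln\frac{\QQ[a]}{\PP_p[a]}
=\sum_{t=1}^{T}\mathrm{KL}(q_t\|p)+\sum_{t=1}^{T}f(c_t)(a_t-c_t)+\sum_{t=1}^{T}f(c_t)(c_t-q_t).
\]
The first sum is at least $2\sum_t(q_t-p)^{2}\ge2T(\bar q-p)^{2}$, by Pinsker's inequality. For $a\in F$ the second sum is at least $-1$, by (\ref{eq:test}) and $|f|\le(16/3)(2\rho)\le1/x$. The third sum is at least $\Delta/(3x)$, because when $c_t\ne q_t$ the point $q_t$ is one of the two endpoints, and so $f(c_t)$ has the sign of $c_t-q_t$ and $|f(c_t)|\ge4\rho$. Hence, for $a\in F$,
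\[
\PP_p[a]\le\QQ[a]\,\exp\Big(1-2T(\bar q-p)^{2}-\frac{\Delta}{3x}\Big).
\]
Integrating over $p$ and summing over $a\in F$ gives
\begin{equation}
\int_J\PP_p[F]\,dp\le e\sqrt{\frac{\pi}{2T}}\ \E_{\QQ}\big[\mathbf{1}_F\,e^{-\Delta/(3x)}\big].
\label{eq:half}
\end{equation}

Under $\QQ$, the process $M_t:=\sum_{s\le t}(a_s-q_s)/\sqrt{q_s(1-q_s)}$ is a martingale to which (\ref{eq:lps}) applies. The weight $1/\sqrt{q_s(1-q_s)}$ is a function of $c_s$ and is less than $3$, and so (\ref{eq:test}) gives $|M_T|\le3(x+\Delta)$ on $F$. The expectation in (\ref{eq:half}) is therefore at most
\[
e^{1/3}\,\E_{\QQ}\big[e^{-|M_T|/(9x)}\big]
\le e^{1/3}\sum_{j\ge1}e^{1-j}\,\QQ[|M_T|\le9jx]
\le\frac{9e^{1/3}C_0x}{\sqrt T}\sum_{j\ge1}je^{1-j},
\]
which proves (\ref{eq:J}).
\end{proof}

\begin{proposition}
\label{p:learn}
Let $1\le x\le\sqrt T$. Then there is a procedure that has $\PP[TK_T\le x]\ge x^{2}/(1200\,T)$ against every exchangeable rainmaker.
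\end{proposition}

\begin{proof}
For $x<24$ the guarantee $1/(T+1)$ of Theorem \ref{th:perfect} suffices. Otherwise, let $n$ be the largest power of $2$ with $n\le(x/24)^{2}$; then $n\le T/2$. The forecaster learns for $n$ periods and then guesses. In period $1$ he announces $1/2$. For each power of two $s<n$, in the block of periods $s+1,\dots,2s$ he announces the frequency of rain in the first $s$ periods. After period $n$ he draws $y$ uniformly from $[\hat p-5/\sqrt n,\,\hat p+5/\sqrt n]$, where $\hat p$ is the frequency of rain so far, and in the final block of $T-n$ periods he announces the point of $[0,1]$ closest to $y$. By the triangle inequality, $TK_T$ is at most the sum over the blocks (period $1$ being one of them) of $|\sum_{t\text{ in the block}}(a_t-c_t)|$.

Condition on $|a|=k$. The number of rainy days in any $s$ given periods is then hypergeometric, with mean $sk/T$ and standard deviation at most $\sqrt s/2$. The contribution of the block $s+1,\dots,2s$ is the distance between two such numbers, and so its expectation is at most $\sqrt s$. The first $n$ periods thus contribute at most $3\sqrt n$ in expectation. Similarly, the frequency of rain $p'$ in the final block satisfies $\E[|\hat p-p'|]\le1/\sqrt n$.

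By Markov's inequality, with probability at least $1/2$ we have both that the first $n$ periods contribute at most $12\sqrt n\le x/2$ and that $|\hat p-p'|\le4/\sqrt n$. For any such weather sequence, since $x/(2T)\le1/\sqrt n$, the event $|y-p'|\le x/(2T)$ has probability $x\sqrt n/(10T)$, and on this event the final block contributes at most $x/2$. Altogether $\PP[TK_T\le x]\ge x\sqrt n/(20T)$, and it remains to note that $\sqrt n\ge x/34$.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} \emph{(a)} Inequality (\ref{eq:lym}) gives the best reply to \emph{every} exchangeable rainmaker: it implies that $\PP[K_T=0]\le\max_k\PP[|a|=k]$, and guessing a most likely $k$ attains this bound. Taking a fair coin, we see that a pure strategy is perfectly calibrated on at most $\binom{T}{\lfloor T/2\rfloor}$ sequences. This is the bound of Sperner's theorem, and of Erd\H{o}s's (1945) solution of the Littlewood--Offord problem.

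\emph{(b)} Proposition \ref{p:lym} is not an instance of the classical LYM inequality, because $A(\sigma)$ need not be an antichain. Let $T=4$, and announce $1/2$ twice. Then announce $0$ twice if the weather was $01$, announce $1$ twice if it was $10$, and go on with $1/2$ otherwise. Here $A(\sigma)=\{0100,1011,0011,1100\}$, and $0100\le1100$ coordinatewise.

\emph{(c)} Suppose that there are $m$ kinds of weather and the forecasts are probability vectors. Then the value in Theorem \ref{th:perfect} is
\[
\prod_{j=1}^{r}\binom{L_j+m-1}{m-1}^{-1},
\]
so that guessing is again optimal. Let $|a|$ and $k$ now be vectors of counts and $\binom Tk$ a multinomial coefficient. A nonzero gap vector has a positive coordinate $i$, and the rainmaker makes it permanent by choosing $i$ from then on. The only other step that changes in the proofs of (\ref{eq:lym}) and of the value is (\ref{eq:mle}), where now $H_k(u)=\prod_i(k_i)_{nd_i}/(T)_n$.

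Rank the quotients $d_i/j$ for $i=1,\dots,m$ and $j=1,2,\dots$. Let $k_i^{*}$ be the number of the $T$ largest ones that belong to $i$,\footnote{This is the Jefferson--D'Hondt apportionment of $T$ seats according to the vote shares $d$.} and let $\lambda>0$ be the next quotient. Then $T+1\le\sum_id_i/\lambda=1/\lambda$, and so $n\lambda<1$. Also, $d_i/j\ge\lambda$ for $j\le k_i^{*}$ and $d_i/j\le\lambda$ for $j>k_i^{*}$; in particular, $nd_i<k_i^{*}+1$, i.e., $nd_i\le k_i^{*}$. The sequence $j\mapsto(j)_{nd_i}(1-n\lambda)^{j}$ vanishes for $j<nd_i$, and for $j>nd_i$ the ratio of its $j$-th term to the preceding one is $(1-n\lambda)/(1-nd_i/j)$. It is thus maximal at $j=k_i^{*}$. Multiplying over $i$ and using $\sum_ik_i=T$ yields (\ref{eq:mle}).

\emph{(d)} The standard likelihood comparison from universal coding (cf.\ Shtarkov 1987) gives a bound of order $T^{-1/2}$ only, in place of $1/(T+1)$, but it covers all later times as well. Let $\PP$ be the distribution of an infinite sequence of tosses with a bias that is uniform on $[0,1]$. Given a pure strategy, let $\QQ$ be the distribution under which its forecasts are the true probabilities. Suppose that $K_t=0$ after a history $a$ of length $t$ with $k$ rainy days. The concavity of the entropy function $h$ gives $\QQ[a]=\exp(-\sum_{s\le t}h(c_s))\ge e^{-th(k/t)}$. Since $\binom tk\ge e^{th(k/t)}/\sqrt{2t}$, we get $\QQ[a]/\PP[a]\ge\sqrt{t/2}$. This ratio is a nonnegative $\PP$-martingale with mean $1$, and so $\PP[K_t=0\text{ for some }t\ge T]\le\sqrt{2/T}$. Thus, although $\sum_T1/(T+1)$ diverges, against this rainmaker every forecaster is almost surely perfectly calibrated only finitely often.

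\emph{(e)} We have not tried to optimize the constants in Theorems \ref{th:ad} and \ref{th:ob}, and two ranges remain open. When $\varepsilon T\to\infty$ the two bounds on $\pi_T^{\mathrm{ob}}(\varepsilon)$ differ by a factor of order $\varepsilon T$; Proposition \ref{p:learn} shows that a better upper bound would need a rainmaker who is not exchangeable. For the adaptive rainmaker, we do not know how $\pi_T^{\mathrm{ad}}(\varepsilon)$ rises from $e^{-\Theta(\sqrt T)}$ to nearly $1$ as $\varepsilon$ goes from $1/(18\sqrt T)$ to $T^{\gamma-1+o(1)}$.

\section*{References}

\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \labelwidth 0pt \itemsep 2pt}

\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential Calibration,'' \emph{STOC 2025}; arXiv:2406.13668.

\item Erd\H{o}s, P. (1945), ``On a Lemma of Littlewood and Offord,'' \emph{Bulletin of the American Mathematical Society} 51, 898--902.

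\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,'' \emph{Biometrika} 85, 379--390.

\item Hart, S. (2022), ``Calibrated Forecasts: The Minimax Proof,'' arXiv:2209.05863.

\item Ji, K. and Q. Gu (2026), ``A Matching Lower Bound for Online Smooth Calibration,'' arXiv:2611.16097.

\item Lee, J. R., Y. Peres, and C. K. Smart (2016), ``A Gaussian Upper Bound for Martingale Small-Ball Probabilities,'' \emph{Annals of Probability} 44; arXiv:1405.5980.

\item Lubell, D. (1966), ``A Short Proof of Sperner's Lemma,'' \emph{Journal of Combinatorial Theory} 1, 299.

\item Luo, H., S. Senapati, and V. Sharan (2025), ``Simultaneous Swap Regret Minimization via KL-Calibration,'' arXiv preprint.

\item Noarov, G. (2026), ``Optimal Sequential Calibration,'' arXiv:2612.31356.

\item Qiao, M. and G. Valiant (2021), ``Stronger Calibration Lower Bounds via Sidestepping,'' \emph{STOC 2021}; arXiv:2012.03454.

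\item Shtarkov, Y. M. (1987), ``Universal Sequential Coding of Single Messages,'' \emph{Problems of Information Transmission} 23.

\item Zou, Z. (2026), ``The Exponent of Sequential Calibration Against Adaptive and Oblivious Adversaries,'' arXiv:2612.26869.

\end{list}

\end{document}
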